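\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hb}{\widehat{\beta}}

\begin{document}

\title{Efficiency of moment estimation in paired comparison models\\ with a growing number of subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outside the Bradley--Terry model, the scores (numbers of wins) of a paired comparison experiment are in general not sufficient, and their likelihood has no usable form.
We determine how much information they carry.
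Let $I$ and $J$ be the Fisher information matrices of the full data and of the scores, let $G$ be the inverse of the sandwich covariance of the moment estimator, and let $R$ be the largest effective resistance of the comparison graph.
For every link function and every graph on which $R$ is below an explicit inverse-logarithmic level, we prove that $0\preceq J-G\preceq 12R(I-G)$.
We then show that no estimator based on the scores can beat the sandwich variance, either in local asymptotic minimax risk or in the exponent of its error probabilities.
The moment estimator attains both bounds under a spectral condition. On an Erd\H{o}s--R\'enyi graph with bounded merits, it is asymptotically normal and efficient among all score-based estimators as soon as $np_n/\log n\to\infty$.
The proof rests on an exchange identity for the Hoeffding coefficients of a function of the scores.
We apply the results to the Thurstone model, and use cycles to show that the order $R$ is exact and that the scores carry more information when $R$ does not tend to zero.
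\end{abstract}

\section{Introduction}

A paired comparison experiment is commonly summarized by its schedule and by the number of wins of each subject, called its score.
A league table is the familiar example. Another is a test reported by the total of each examinee and of each item, where the comparison graph is bipartite.
A basic question is how the merits of the subjects should be estimated from such a summary, and how accurately this can be done.

We consider $n+1$ subjects with merits $\beta_0,\ldots,\beta_n$ and independent comparisons with
\begin{equation}\label{model}
\P(i \mbox{ beats } j)=F(\beta_i-\beta_j),
\end{equation}
where $F$ is a known distribution function, symmetric about zero.
The logistic $F$ gives the Bradley--Terry model [\cite{BT}] and the normal $F$ gives the Thurstone model [\cite{Th}].

For the full data, the theory with growing $n$ is well developed.
In the Bradley--Terry model, the maximum likelihood estimator was analyzed on the complete graph by \cite{SY}, and on sparse Erd\H{o}s--R\'enyi graphs by \cite{CGZ} and \cite{GSZ}.
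\cite{HOS} and \cite{Chen} related the estimation error to effective resistance, and \cite{HLX} and \cite{YM} recently treated arbitrary graphs with a large spectral gap.
For a general link and bounded merits, \cite{HTX} obtained asymptotic normality when the edge probability satisfies $np_n\gg(\log n)^8$.

Much less is known about the scores. Their sufficiency is special to the logistic link [\cite{BH}; see \cite{Sz} for ordinal outcomes].
For a general link, \cite{WPY} studied the moment estimator, which equates the scores to their expectations.
For bounded merits and $p_n\gg n^{-1/12}(\log n)^{1/6}$, they obtained a normal limit with a sandwich covariance.
They motivate the estimator as simple and natural, and leave aside whether it makes the best use of the scores.
There are reasons for doubt. The estimator uses only the mean of the score vector, although all higher moments depend on the merits. The scores also obey arithmetic constraints, which on some graphs reveal nearly everything about the individual outcomes.

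The usual route to the efficiency of a moment method is a local normal approximation to the law of the statistic; see \cite{LY} for information loss in fixed dimension.
Here the dimension is $n$, while each score may be a sum of little more than $\log n$ terms.
The total variation limit theorem of \cite{DDKT} covers score vectors, but it needs the least eigenvalue of the covariance to exceed a high power of $n$.
The enumeration of orientations with given scores by \cite{IIM} needs expansion and degrees of at least $n^{1/3+\epsilon}$, and it corresponds to the logistic case.
To our knowledge, the information in the scores has not been determined for a non-logistic link with growing $n$, even in a round robin.

This paper makes three contributions.
First, we prove a finite-sample inequality showing that the Fisher information of the scores is the inverse sandwich matrix, up to a relative error of order $R$, in all $n$ directions at once. It requires no spectral gap, degree balance or log-concavity.
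Second, we identify the local limit of the score experiment and derive lower bounds, with exact constants, for all estimators based on the scores.
Third, we show that the moment estimator attains these bounds. In particular, the limit law of \cite{WPY} holds whenever $np_n/\log n\to\infty$, and its variance cannot be improved from the scores.

Section \ref{sec:model} sets up the estimator and the information matrices, and Section \ref{sec:main} states the main results.
Section \ref{sec:thurstone} treats the Thurstone model. Section \ref{sec:cycle} examines sharpness on cycles, and Section \ref{sec:sd} concludes.
The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

\section{Moment estimation and information}\label{sec:model}

Throughout, $F$ is twice continuously differentiable with $F'>0$, the comparison graph is known and connected, and $\beta_0=0$, so that $\beta\in\R^n$.
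Subjects $i$ and $j$ meet $t_{ij}$ times. Put $t_i=\sum_jt_{ij}$ and $t_{\max}=\max_it_i$.
Let $\lambda$ be the second smallest eigenvalue of the $(n+1)\times(n+1)$ Laplacian with weights $t_{ij}$.

Let $E$ be the set of individual comparisons. The comparison $e$ involves two subjects $e^+$ and $e^-$, and $X_e$ is the indicator that $e^+$ wins.
Let $\delta_1,\ldots,\delta_n$ be the standard basis of $\R^n$, let $\delta_0=0$, and put $b_e=\delta_{e^+}-\delta_{e^-}$.
For $x\in\R^n$ we set $x_0=0$ and write $\nabla_ex=x_{e^+}-x_{e^-}=b_e^\top x$. Define
\[
p_e=F(\nabla_e\beta),\quad u_e=p_e(1-p_e),\quad v_e=F'(\nabla_e\beta),\quad \xi_e=X_e-p_e,\quad u_{\min}=\min_eu_e .
\]
The score vector $a=(a_1,\ldots,a_n)^\top$ determines $a_0$ and satisfies $a-\E a=\sum_e\xi_eb_e$.
A statistic is \emph{score-based} if it is a function of $a$; it may depend on the graph and on $F$ in any way.
The moment estimator $\hb$ solves
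\begin{equation}\label{eq:moment}
a_i=\sum_{j\ne i}t_{ij}F(\hb_i-\hb_j),\qquad i=1,\ldots,n .
\end{equation}
The right-hand side is the gradient of a strictly convex function, so there is at most one solution. We put $\hb=0$ when there is none.

We use the $n\times n$ matrices
\[
U=\sum_eu_eb_eb_e^\top,\qquad V=\sum_ev_eb_eb_e^\top,\qquad I=\sum_e\frac{v_e^2}{u_e}b_eb_e^\top,\qquad G=VU^{-1}V .
\]
Here $U$ is the covariance of $a$, $V$ is the Jacobian of $\E a$, and $I$ is the Fisher information of the full data.
The matrix $G$ is the information of the estimating equation \eqref{eq:moment} in the sense of \cite{Go}, and $G^{-1}=V^{-1}UV^{-1}$ is the sandwich covariance.
Its scalar version is the information of a test score in \cite{Bi}.
Our object is the Fisher information $J$ of the law of $a$. The relations $G\preceq J\preceq I$ are classical, where $\preceq$ is the positive semidefinite order.

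Give each comparison the conductance $u_e$. The largest effective resistance is
\[
R=\max_{0\le i<j\le n}(\delta_i-\delta_j)^\top U^{-1}(\delta_i-\delta_j).
\]
Equivalently, $R$ is the least number such that
\begin{equation}\label{eq:R}
(x_i-x_j)^2\le R\sum_eu_e(\nabla_ex)^2\qquad\mbox{for all } i,j \mbox{ and all real } x_0,\ldots,x_n .
\end{equation}
In particular, $R\le 2/(u_{\min}\lambda)$.

\section{Asymptotic properties}\label{sec:main}

Limits are taken along a sequence of graphs and merit vectors. Theorem \ref{thm:info} needs no further assumption. For the other results we assume that, for a fixed $M$,
\begin{equation}\label{eq:M}
\max_{e\in E}|\nabla_e\beta|\le M .
\end{equation}
This restricts only the pairs that actually meet.
The letter $C$ denotes positive constants that depend only on $F$ and $M$, and inequalities involving $C$ are asserted for all sufficiently late terms of the sequence.

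\subsection{Fisher information of the scores}

\begin{theorem}\label{thm:info}
If $R\log\{(n+1)/u_{\min}\}\le 1/50$, then
\[
G\preceq J\preceq G+12R\,(I-G).
\]
\end{theorem}

The matrix $I-G$ is the information that the moment equations lose. By the theorem, all nonlinear functions of the scores together recover at most a fraction $12R$ of it.
Under \eqref{eq:M} we have $I\preceq CG$, and hence $G\preceq J\preceq(1+CR)G$.

\begin{remark}
Under \eqref{eq:M}, the condition holds on every graph with $\lambda\ge C\log(n+1)$, however unequal the degrees are.
It also holds on graphs with almost no spectral gap. A cube in the three-dimensional lattice with $T$ comparisons per edge has $R\le C/T$, so $T\ge C\log n$ is enough.
\end{remark}

The idea of the proof is as follows. We must show that the projection of any function $f(a)$ onto the span of the $\xi_e$ is nearly a linear function of $a$.
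We take away the point awarded in one fixed comparison and give it to an arbitrary subject $i$. Each Hoeffding coefficient of $f$ then becomes a function of $i$.
The scores do not record which comparison a point came from, and as a result the gradient of a coefficient of order $k$ is a coefficient of order $k+1$.
Together with \eqref{eq:R}, this gives a recursion that gains a factor of order $(kR)^{1/2}$ at step $k$. After about $1/R$ steps, a crude bound closes it.

\subsection{Lower bounds for score-based estimators}

For $h\in\R^n$ put $|h|_G=(h^\top Gh)^{1/2}$, and let $\Q_h$ be the exponential tilt
\[
\frac{d\Q_h}{d\P_\beta}=\frac{\exp(\eta^\top a)}{\E_\beta\exp(\eta^\top a)},\qquad \eta=U^{-1}Vh .
\]
This is a Bradley--Terry model with known offsets, and $a$ is sufficient for it.
For a nonzero $c\in\R^n$, which may vary along the sequence, define
\begin{equation}\label{eq:sigma}
\sigma^2=c^\top G^{-1}c,\qquad h_c=G^{-1}c/\sigma,\qquad \beta(s)=\beta+sh_c,\qquad Z=\frac{c^\top V^{-1}(a-\E_\beta a)}{\sigma}.
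\end{equation}
Then $|h_c|_G=1$, $\Var(Z)=1$ and $c^\top\beta(s)=c^\top\beta+s\sigma$.
By a loss we mean a continuous, even function $w\ge0$ that is nondecreasing on $[0,\infty)$. Let $N$ be a standard normal variable.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:M} and $R\log(n+1)\to0$. Let $\widehat\psi$ be any score-based estimator of $c^\top\beta$.

\noindent(1) For all $h\in\R^n$ and $B\subset\Z^n$,
\[
|\P_{\beta+h}(a\in B)-\Q_h(a\in B)|\le C\sqrt R\,(|h|_G+|h|_G^2).
\]
(2) For every loss $w$,
\begin{equation}\label{eq:LAM}
\lim_{s_0\to\infty}\liminf\ \sup_{|s|\le s_0}\E_{\beta(s)}\,w\Big(\frac{\widehat\psi-c^\top\beta(s)}{\sigma}\Big)\ge\E\, w(N).
\end{equation}
(3) If $x\to\infty$ and $x^2R\to0$, then
\begin{equation}\label{eq:tail}
\max_{s=\pm x}\P_{\beta(s)}\big(|\widehat\psi-c^\top\beta(s)|\ge x\sigma\big)\ge\exp\{-(1+o(1))x^2/2\}.
\end{equation}
\end{theorem}

\begin{remark}
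Part (1) identifies the whole $n$-dimensional score experiment on balls $|h|_G=o(R^{-1/4})$.
Part (3) covers error probabilities that are polynomially small in $n$, which is the range needed for ranking.
For example, take $\beta_i=\beta_j$ and $c=\delta_i-\delta_j$. Then every score-based rule orders $i$ and $j$ wrongly with probability at least $\exp\{-(1+o(1))x^2/2\}$ at one of two parameters with merit gap $x\sigma$.
\end{remark}

\subsection{Asymptotic efficiency of $\hb$}

To attain the bounds we must control the bias of $\hb$. Put
\[
\kappa=t_{\max}\log(n+1)/\lambda^2 .
\]
Since $\lambda\le2t_i$ for every $i$, we have $R\log(n+1)\le C\kappa$. Thus Theorems \ref{thm:info} and \ref{thm:lower} apply when $\kappa\to0$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:M} and $\kappa\to0$.

\noindent(1) Equation \eqref{eq:moment} has a solution with probability at least $1-e^{-1/(CR)}$, and
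\[
\|\hb-\beta\|_\infty=O_p\big(\sqrt{R\log(n+1)}+\kappa\big).
\]
(2) If $\kappa\|c\|_1=o(\sigma)$, then $c^\top(\hb-\beta)/\sigma=Z+o_p(1)$ converges in law to $N$, and $\widehat\psi=c^\top\hb$ gives equality in \eqref{eq:LAM} for every bounded loss.

\noindent(3) If $x\to\infty$, $x^2R\to0$ and $\kappa\|c\|_1=o(x\sigma)$, then $\widehat\psi=c^\top\hb$ gives equality in \eqref{eq:tail}.
\end{theorem}

On a random graph the bias of a fixed coordinate is smaller than $\kappa$, and the extra condition in part (2) can be dropped.
For $0\le i\le n$, let $u_{ii}$ and $v_{ii}$ be the sums of $u_e$ and $v_e$ over the comparisons of subject $i$.

\begin{theorem}\label{thm:ER}
Let the $t_{ij}$, $i<j$, be independent $Bin(T,p_n)$ variables, where $T$ is fixed and $np_n/\log n\to\infty$.
Let $\beta$ be nonrandom with $\max_{i,j}|\beta_i-\beta_j|\le M$, and fix $k$.
There are sets of graphs, of probability tending to one, along which the following hold conditionally on the graph.

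\noindent(1) We have $\kappa\to0$, $G\preceq J\preceq\{1+C/(np_n)\}G$ and $\|\hb-\beta\|_\infty=O_p(\{\log n/(np_n)\}^{1/2})$.

\noindent(2) For every fixed nonzero $c$ supported on the first $k$ coordinates, the conclusions of Theorem \ref{thm:upper}(2) hold, and
\[
\sigma^2=(1+o(1))\Big\{\sum_{i=1}^kc_i^2\frac{u_{ii}}{v_{ii}^2}+\Big(\sum_{i=1}^kc_i\Big)^2\frac{u_{00}}{v_{00}^2}\Big\}.
\]
\end{theorem}

The last display is the variance found by \cite{WPY}. By Theorem \ref{thm:lower}, it is the efficiency bound for the scores.
The sparsity condition exceeds the connectivity threshold only by a factor that may diverge arbitrarily slowly.
For the same $c$, Theorem \ref{thm:upper}(3) gives the optimal error exponent when $\log n\le x^2=o(np_n)$.

\section{Application to the Thurstone model}\label{sec:thurstone}

Let $F=\Phi$, with density $\phi$. The ratio $c^\top I^{-1}c/\sigma^2$ compares the Cram\'er--Rao bound for the full data with the bound for the scores.
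By Section \ref{sec:main}, it measures a loss that no processing of the scores can repair. Put
\[
\rho(x)=\frac{\phi(x)}{\Phi(x)\{1-\Phi(x)\}},\qquad e_M=\frac{4\rho(0)\rho(M)}{\{\rho(0)+\rho(M)\}^2}.
\]

\begin{corollary}\label{cor:Th}
In the Thurstone model under \eqref{eq:M}, $e_M\le c^\top I^{-1}c/\sigma^2\le1$.
There are single round robins satisfying \eqref{eq:M} in which this ratio tends to $e_M$ for $c^\top\beta=\beta_1-\beta_0$.
In them, the best score-based estimator in the sense of \eqref{eq:LAM} has asymptotic efficiency exactly $e_M$.
\end{corollary}

We have $e_2\approx0.957$, and $e_M\to0$ as $M\to\infty$ because $\rho(M)\ge M$.
Thus the scores keep more than $95\%$ of the information when the merits span at most two units, as do those fitted to the 2018 NFL season by \cite{WPY}.
With widely separated merits, every score-based method can lose almost all of it.

\section{Extension to a cycle design}\label{sec:cycle}

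We now show that the role of $R$ in Theorem \ref{thm:info} is not an artifact of the proof.
Place $n+1\ge3$ subjects on a cycle, and compare each neighboring pair $T$ times.
Let $r=\sum_e1/(T^2u_e)$ be the total resistance around the cycle. Under \eqref{eq:M}, both $r$ and $R$ are of order $n/T$.

\begin{theorem}\label{thm:cycle}
On the cycle, $J-G=\varepsilon(I-G)$ for a number $\varepsilon\in[0,1]$, and $I\ne G$ unless $v_e/u_e$ is constant. Under \eqref{eq:M}, this number has the following properties.

\noindent(1) $\varepsilon\ge1-C/R$.

\noindent(2) If $T\to\infty$ and $r\to r_0\in(0,\infty)$, then $\liminf\varepsilon\ge4\pi^2r_0^{-1}e^{-4\pi^2/r_0}>0$.

\noindent(3) If $n=2$ and $(\beta_0,\beta_1,\beta_2)=(0,1,2)$, then $\varepsilon\ge R/C$.
\end{theorem}

Hence the information of the scores passes from $G$, when $R\log(n+1)\to0$, to the full information $I$, when $R\to\infty$.
By part (2), bounded resistance does not force $\varepsilon\to0$. By part (3), the factor $12R$ in Theorem \ref{thm:info} has the right order.

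\section{Summary and discussion}\label{sec:sd}

On graphs of small resistance, the scores carry asymptotically only the information in their first moments. The moment estimator is then the best score-based estimator whenever its bias is controlled.
In particular, maximizing the exact likelihood of the scores, a sum over all outcomes with the given totals, can bring no first-order gain.

Two questions remain open.
We do not know whether the logarithm in the condition of Theorem \ref{thm:info} is necessary; Theorem \ref{thm:cycle} shows only that $R\to0$ cannot be dispensed with.
Also, the lower bounds hold on more graphs than those on which we have proved attainment. When $\kappa$ is not small, or when $c$ involves many subjects, a bias correction may be needed.

\section{Appendix A}

\subsection{Preliminaries}

For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. For $A\subset E$ put $u_A=\prod_{e\in A}u_e$ and $\xi_A=\prod_{e\in A}\xi_e$.
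Every function $f$ of the outcomes has the orthogonal Hoeffding expansion $f=\sum_kf^{(k)}$, where
\[
f^{(k)}=\sum_{|A|=k}\hat f(A)\xi_A,\qquad \hat f(A)=\frac{\E(f\xi_A)}{u_A},\qquad \|f^{(k)}\|_2^2=\sum_{|A|=k}u_A\hat f(A)^2 .
\]
We write $\hat f(e)$ for $\hat f(\{e\})$. It is the derivative of $\E f$ with respect to $p_e$.
We call $\gamma\in\R^E$ a \emph{circulation} if $\sum_e\gamma_eb_e=0$. Four known results will be used.

\begin{lemma}\label{lem:known}
(1) [\cite{OD}, Theorem 10.21] If all $p_e\in[\alpha,1-\alpha]$ and $q>2$, then $\|f^{(k)}\|_q\le(q/\alpha)^{k/2}\|f^{(k)}\|_2$.

\noindent(2) [\cite{BBLM}, Theorem 2] Let $Y$ be a function of the outcomes, and let $Y^{[e]}$ be its value when $X_e$ is flipped. For $q\ge2$ and a universal constant $C$,
\[
\|Y-\E Y\|_q\le C\sqrt q\,\Big\|\sum_e(Y^{[e]}-Y)^2\Big\|_{q/2}^{1/2}.
\]
(3) [\cite{VW}, Theorem 3.11.5] Suppose that a sequence of experiments $(P_s)_{s\in\R}$ has $\log dP_s/dP_0=sZ-s^2/2+o_p(1)$ for every $s$, with $Z$ converging in law to $N$ under $P_0$. Then, for all statistics $S$ and losses $w$,
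\[
\lim_{s_0\to\infty}\liminf\ \sup_{|s|\le s_0}\E_sw(S-s)\ge\E\, w(N).
\]
(4) [\cite{Tr}, Theorem 1.1] Consider a sum of independent positive semidefinite operators on an $n$-dimensional space, each of norm at most $2$. If its mean has least eigenvalue $\mu$, then its own least eigenvalue is at most $\mu/2$ with probability at most $ne^{-\mu/16}$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:info}}

The next proposition is the core of the paper. It holds for arbitrary probabilities $p_e\in(0,1)$, which need not come from model \eqref{model}.
For $f:\Z^n\to\R$, the notation $\hat f$ and $f^{(k)}$ refers to $f(a)$, and $\|f\|_\infty$ is the supremum over $\Z^n$.

\begin{proposition}\label{prop:key}
Let $K$ be an integer with $2\le K\le1/(4R)$, and put $\omega_k=k!\,(2R)^{k-1}$. For every bounded $f:\Z^n\to\R$ and every circulation $\gamma$,
\[
\Big|\sum_e\gamma_e\hat f(e)\Big|\le\Big(\sum_e\frac{\gamma_e^2}{u_e}\Big)^{1/2}\Big\{\sum_{k=2}^{K-1}\sqrt{\omega_k}\,\|f^{(k)}\|_2+\sqrt{(n+1)\omega_K}\,\|f\|_\infty\Big\}.
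\]
Moreover, $\omega_k\le16R\,2^{-k}$ for $2\le k\le K$.
\end{proposition}

\begin{proof}
The last claim holds because $\omega_2=4R$ and $\omega_{k+1}/\omega_k=2R(k+1)\le1/2$ for $k<K$.

\emph{Step 1: an exchange identity.}
Fix a comparison $o$ and put $E'=E\setminus\{o\}$. Let $a'$ be the score vector of the comparisons in $E'$.
For $A\subset E'$, a subject $i$ and $e\in E$, define
\[
H_A(i)=\frac{\E\{f(a'+\delta_i)\xi_A\}}{u_A},\qquad \bar H_A(e)=p_eH_A(e^+)+(1-p_e)H_A(e^-).
\]
We claim that
\begin{equation}\label{eq:exchange}
\bar H_A(o)=\hat f(A),\qquad \nabla_oH_\emptyset=\hat f(o),\qquad \nabla_eH_A=\bar H_{A\cup\{e\}}(e)\quad\mbox{for } e\in E'\setminus A .
\end{equation}
To see this, take indeterminates $\zeta_1,\ldots,\zeta_n$ and put $\zeta_0=1$. Let $\ell$ be the linear functional on polynomials with $\ell(\zeta_1^{s_1}\cdots\zeta_n^{s_n})=f(s_1,\ldots,s_n)$. Put
\[
y_e=p_e\zeta_{e^+}+(1-p_e)\zeta_{e^-},\qquad z_e=\zeta_{e^+}-\zeta_{e^-},
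\]
and let $y_A$ and $z_A$ be the products over $A$. If $W_e$ is the winner of $e$, then $\E\,\zeta_{W_e}=y_e$ and $\E(\xi_e\zeta_{W_e})=u_ez_e$. By independence,
\[
\hat f(A)=\ell(z_A\,y_{E\setminus A}),\qquad H_A(i)=\ell(\zeta_i\,z_A\,y_{E'\setminus A}).
\]
Hence $\bar H_A(e)=\ell(y_ez_Ay_{E'\setminus A})$ and $\nabla_eH_A=\ell(z_ez_Ay_{E'\setminus A})$.
The first two identities in \eqref{eq:exchange} follow at once. The third holds because
$z_e\,z_A\,y_{E'\setminus A}=y_e\,z_{A\cup\{e\}}\,y_{E'\setminus(A\cup\{e\})}$.

\emph{Step 2: deleting a few comparisons.}
Let $D\subset E$ with $|D|\le K$, and let $x$ be a function on the subjects. By \eqref{eq:R} and $u_e\le1/4$, the terms with $e\in D$ make up at most a fraction $KR/4\le1/2$ of $\sum_eu_e(\nabla_ex)^2$. Therefore
\[
\max_{i,j}(x_i-x_j)^2\le2R\sum_{e\notin D}u_e(\nabla_ex)^2 .
\]
Apply this with $x=H_A$ and $D=A\cup\{o\}$, where $|A|\le K-1$. Each $\bar H_A(g)$ is an average of values of $H_A$, so \eqref{eq:exchange} gives, for every $g\in E$,
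\begin{equation}\label{eq:osc}
\{\bar H_A(g)-\hat f(A)\}^2\le2R\sum_{e\in E'\setminus A}u_e\,\bar H_{A\cup\{e\}}(e)^2 .
\end{equation}

\emph{Step 3: the recursion.}
Define $N_k\ge0$ by
\[
N_k^2=\sum_{A\subset E',\,|A|=k}u_A\sum_{g\in A}\bar H_A(g)^2 .
\]
Multiply \eqref{eq:osc} by $u_A$, and sum over $g\in A$ and over the sets $A\subset E'$ of size $k$. For $1\le k\le K-1$ this yields
\begin{equation}\label{eq:sumosc}
\sum_{A\subset E',\,|A|=k}u_A\sum_{g\in A}\{\bar H_A(g)-\hat f(A)\}^2\le2kR\,N_{k+1}^2 .
\end{equation}
By Minkowski's inequality, $N_k\le\sqrt k\,\|f^{(k)}\|_2+\sqrt{2kR}\,N_{k+1}$.
Put $S_k=(\omega_k/k)^{1/2}N_k$. Since $2R\omega_k=\omega_{k+1}/(k+1)$, we obtain
\begin{equation}\label{eq:rec}
S_k\le\sqrt{\omega_k}\,\|f^{(k)}\|_2+S_{k+1},\qquad 2\le k\le K-1 .
\end{equation}
At the last level we use $\bar H_A(g)^2\le\sum_{i=0}^nH_A(i)^2$ and Parseval's identity for each $f(a'+\delta_i)$.
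They give $N_K^2\le K(n+1)\|f\|_\infty^2$, that is, $S_K\le\sqrt{(n+1)\omega_K}\,\|f\|_\infty$.

\emph{Step 4: conclusion.}
As $\gamma$ is a circulation, $\sum_e\gamma_e\nabla_eH_\emptyset=0$. Subtracting this sum and using \eqref{eq:exchange},
\[
\sum_{e\in E}\gamma_e\hat f(e)=\sum_{e\in E'}\gamma_e\{\hat f(e)-\bar H_{\{e\}}(e)\}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:sumosc} with $k=1$, the absolute value is at most $(\sum_e\gamma_e^2/u_e)^{1/2}\sqrt{2R}\,N_2$.
Since $\sqrt{2R}\,N_2=S_2$, iterating \eqref{eq:rec} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Fix $h\in\R^n$. Put $\eta=U^{-1}Vh$ and $\gamma_e=v_e\nabla_eh-u_e\nabla_e\eta$. Then $\gamma$ is a circulation, because $Vh=U\eta$.
The derivative of the full log-likelihood in the direction $h$ is
\[
\sum_e\frac{v_e}{u_e}(\nabla_eh)\xi_e=\eta^\top(a-\E a)+Y,\qquad Y=\sum_e\frac{\gamma_e}{u_e}\xi_e .
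\]
The derivative of the log-likelihood of $a$ is its conditional expectation given $a$.
Since $\E\{Y(a-\E a)\}=\sum_e\gamma_eb_e=0$, both $Y$ and $\E(Y\mid a)$ are uncorrelated with $a$. Also $\eta^\top U\eta=h^\top Gh$. Thus
\begin{equation}\label{eq:split}
h^\top(I-G)h=\Var(Y),\qquad h^\top(J-G)h=\Var\{\E(Y\mid a)\}.
\end{equation}
We may assume $\Var(Y)=\sum_e\gamma_e^2/u_e=1$.
Let $g(a)=\E(Y\mid a)$, with $g=0$ at unattainable score vectors, and put $s=\|g(a)\|_2$. We must show that $s^2\le12R$.

Put $\Lambda=(n+1)/u_{\min}$. Then $\Lambda\ge4(n+1)\ge8$, so the hypothesis gives $R<1/100$ and $\Lambda^2\le e^{0.04/R}$. By Jensen's inequality,
\[
\E\, g(a)^4\le\E\, Y^4\le3+\sum_e\gamma_e^4/u_e^3\le3+1/u_{\min}\le\Lambda .
\]
Let $f=g\,1\{g^2\le\Lambda/R\}$. Then
\[
s^2=\E\{Yf(a)\}+\E\big[g(a)^2\,1\{g(a)^2>\Lambda/R\}\big]\le\sum_e\gamma_e\hat f(e)+R .
\]
Apply Proposition \ref{prop:key} with $K=\lfloor1/(4R)\rfloor$. We have $\sum_{k=2}^{K-1}\omega_k\le8R$ and $\sum_k\|f^{(k)}\|_2^2\le s^2$. Moreover,
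\[
(n+1)\omega_K\|f\|_\infty^2\le32(n+1)\Lambda\,2^{-1/(4R)}\le8\Lambda^2\,2^{-1/(4R)}\le8e^{-0.13/R}\le R^2,
\]
where the last step uses $R<1/100$. Hence $s^2\le\sqrt{8R}\,s+2R$, and so $s^2\le(2+\sqrt2)^2R\le12R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We need a version of the standard level-$k$ inequality [\cite{OD}].

\begin{lemma}\label{lem:level}
Let all $p_e\in[\alpha,1-\alpha]$. Let $f$ be an indicator with mean $\pi>0$, and put $l=1+\log(1/\pi)$ and $C_1=2e^2/\alpha$. Then $\|f^{(k)}\|_2\le\pi\{C_1(1+l/k)\}^{k/2}$ for all $k\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(1) Put $s=|h|_G$. We may assume $s\sqrt R\le1$, since otherwise the claim is trivial.
With $\eta=U^{-1}Vh$ we have $\eta^\top U\eta=s^2$ and $h^\top Vh=h^\top U\eta\le s(h^\top Uh)^{1/2}$. As $u_e$ and $v_e$ lie in $[1/C,C]$, it follows from this and \eqref{eq:R} that
\begin{equation}\label{eq:grad}
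\sum_e\{(\nabla_eh)^2+(\nabla_e\eta)^2\}\le Cs^2,\qquad \max_e\{|\nabla_eh|+|\nabla_e\eta|\}\le Cs\sqrt R .
\end{equation}
Under $\Q_h$ the outcomes are independent, with probabilities $p_e^0$ whose log-odds are those of $p_e$ increased by $\nabla_e\eta$.
Under $\P_{\beta+h}$ the probabilities are $p_e^1=F(\nabla_e\beta+\nabla_eh)$. By Taylor's formula and \eqref{eq:grad},
\[
p_e^1-p_e^0=\gamma_e+r_e,\qquad \sum_e\gamma_e^2\le Cs^2,\qquad\sum_er_e^2\le Cs^4R,
\]
where $\gamma_e=v_e\nabla_eh-u_e\nabla_e\eta$ is a circulation.

For $t\in[0,1]$, take independent outcomes with probabilities $(1-t)p_e^0+tp_e^1$.
These lie in $[\alpha,1-\alpha]$ for some $\alpha>0$ depending only on $F$ and $M$. The corresponding largest resistance is therefore at most $\bar R=R/\{4\alpha(1-\alpha)\}$.
Put $K=\lfloor1/(16C_1\bar R)\rfloor$ and $\bar\omega_k=k!\,(2\bar R)^{k-1}$.
Since $\log(n+1)=o(K)$ and $\bar\omega_K\le16\bar R\,2^{-K}$, we eventually have $\sqrt{(n+1)\bar\omega_K}\le\sqrt R\,e^{-K/4}$.

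Let $f$ be the indicator of $B$, and let $\pi(t)$ be the probability of $\{a\in B\}$ at time $t$.
Then $\pi'(t)=\sum_e(\gamma_e+r_e)\hat f(e)$, with the expansion taken at time $t$.
We apply the Cauchy--Schwarz inequality to the terms $r_e$ and Proposition \ref{prop:key} to the terms $\gamma_e$. This gives
\begin{equation}\label{eq:ode}
|\pi'(t)|\le Cs^2\sqrt R\,\|f^{(1)}\|_2+Cs\Big\{\sum_{k=2}^{K-1}\sqrt{\bar\omega_k}\,\|f^{(k)}\|_2+\sqrt R\,e^{-K/4}\Big\}.
\end{equation}
As $\sum_k\|f^{(k)}\|_2^2\le1$ and $\sum_{k=2}^{K-1}\bar\omega_k\le8\bar R$, the right-hand side is at most $C\sqrt R\,(s+s^2)$. Integrating over $t$ proves (1).

(2) For $h=h_c$ we have $\eta=V^{-1}c/\sigma$ and $Z=\sum_e(\nabla_e\eta)\xi_e$.
The summands are bounded by $\sqrt R$, so $Z$ converges in law to $N$. Expanding the cumulant generating function of each summand gives, for $|s|\sqrt R\le1$,
\begin{equation}\label{eq:tilt}
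\frac{d\Q_{sh_c}}{d\P_\beta}=\exp\{sZ-s^2/2+O(|s|^3\sqrt R)\}.
\end{equation}
This density is a function of $a$. For bounded $s$, part (1) shows that it differs by $o(1)$ in $L^1(\P_\beta)$ from the likelihood ratio of $a$ under $\beta(s)$ and $\beta$.
The latter thus has logarithm $sZ-s^2/2+o_p(1)$. Now apply Lemma \ref{lem:known}(3) to $S=(\widehat\psi-c^\top\beta)/\sigma$.

(3) We first sharpen \eqref{eq:ode} for rare events. Suppose $\pi(0)>0$, so that $\pi(t)>0$ for all $t$, and put $l=l(t)=1+\log\{1/\pi(t)\}$.
As long as $l\le K/4$, we have $e^{-K/4}\le\pi$, and $2\bar RC_1(k+l)\le1/4$ for $k\le K$. Lemma \ref{lem:level} and $k!\le k^k$ then give, for $2\le k\le K$,
\[
\sqrt{\bar\omega_k}\,\|f^{(k)}\|_2\le\pi(2\bar R)^{-1/2}\{2\bar RC_1(k+l)\}^{k/2}\le C\pi\sqrt R\,(k+l)\,2^{-k}.
\]
Also $\|f^{(1)}\|_2\le C\pi\sqrt l$. So \eqref{eq:ode} yields $|l'|\le Cs\sqrt R\,(s\sqrt l+l)$, or
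\begin{equation}\label{eq:logode}
\Big|\frac{d}{dt}\log\big\{s+\sqrt{l(t)}\big\}\Big|\le Cs\sqrt R\qquad\mbox{while } l(t)\le K/4 .
\end{equation}

By Chebyshev's inequality, one of the two events
\[
\{\widehat\psi<c^\top\beta,\ |Z|\le2\},\qquad\{\widehat\psi\ge c^\top\beta,\ |Z|\le2\}
\]
has $\P_\beta$-probability at least $3/8$. Write that event as $\{a\in B\}$. Take $h=xh_c$ in the first case and $h=-xh_c$ in the second.
On the event, $|\widehat\psi-c^\top(\beta+h)|\ge x\sigma$. By \eqref{eq:tilt},
\[
\pi(0)=\Q_h(a\in B)\ge\tfrac38\exp\{-2x-x^2/2-Cx^3\sqrt R\},
\]
so $l(0)\le(1+o(1))x^2/2$. Here $s=x$, $x\sqrt R\to0$ and $x^2=o(K)$.
By \eqref{eq:logode} and continuity, $l(t)$ stays below $K/4$ on $[0,1]$, and $\sqrt{l(1)}\le\sqrt{l(0)}+o(x)$.
Hence $\P_{\beta+h}(a\in B)=\pi(1)\ge\exp\{-(1+o(1))x^2/2\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We work with a modified equation that always has a solution; \cite{HLX} use a surrogate likelihood for a similar purpose.
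Let $\tilde F$ equal $F$ on $[-M-1,M+1]$, and continue it along its tangent lines outside this interval. Then $1/C\le\tilde F'\le C$ and $\tilde F'$ is Lipschitz. The map
\[
\Psi(x)=\sum_e\{\tilde F(\nabla_e\beta+\nabla_ex)-p_e\}b_e
\]
is the gradient of a strongly convex function, hence a bijection of $\R^n$. Define
\[
\Delta=\Psi^{-1}(a-\E a),\qquad m=\E\Delta,\qquad \widehat V=\Psi'(\Delta).
\]
If $\|\Delta\|_\infty\le1/2$, then $\beta+\Delta$ solves \eqref{eq:moment}, and so it equals $\hb$.

Put $L=\sum_eb_eb_e^\top$, $|x|_L=(x^\top Lx)^{1/2}$ and $|c|_*=(c^\top L^{-1}c)^{1/2}$.
Then $|\delta_i-\delta_j|_*^2\le R$ and $|c|_*/C\le\sigma\le C|c|_*$. For weights $w_e\ge1/C$, multiplication by $x^\top$ shows that
\begin{equation}\label{eq:energy}
\sum_ew_e(\nabla_ex)b_e=c+\sum_er_eb_e\quad\mbox{implies}\quad|x|_L\le C\Big\{|c|_*+\Big(\sum_er_e^2\Big)^{1/2}\Big\}.
\end{equation}
The next lemma describes the effect of flipping one outcome.

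\begin{lemma}\label{lem:flip}
Assume \eqref{eq:M}, and let $R$ be sufficiently small. For every realization of the outcomes and every $c\in\R^n$,
\[
\sum_e\big\{c^\top(\Delta^{[e]}-\Delta)-(1-2X_e)\nabla_e(\widehat V^{-1}c)\big\}^2\le CR^2|c|_*^2 .
\]
\end{lemma}

Since $|\widehat V^{-1}c|_L\le C|c|_*$, Lemmas \ref{lem:flip} and \ref{lem:known}(2) give, for all $c$,
\begin{equation}\label{eq:subg}
\|c^\top(\Delta-m)\|_q\le C\sqrt q\,|c|_*,\qquad q\ge2 .
\end{equation}
Let $\bar m\in\R^{n+1}$ be the vector $(0,m_1,\ldots,m_n)$ centered to have sum zero.

\begin{lemma}\label{lem:bias}
Under the conditions of Lemma \ref{lem:flip}, for $0\le i\le n$,
\[
\|\bar m\|_\infty\le C\kappa,\qquad\sum_j\bar m_j^2\le\frac{CR^2|E|}{\lambda},\qquad\bar m_i^2\le CR^2+\frac C{t_i}\sum_jt_{ij}\bar m_j^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(1) By \eqref{eq:subg} and a union bound, $\P(\|\Delta-m\|_\infty>y)\le2n\exp\{-y^2/(CR)\}$.
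We also have $\|m\|_\infty\le C\kappa\to0$ and $R\log(n+1)\to0$. Thus $\|\Delta\|_\infty\le1/2$ with probability at least $1-e^{-1/(CR)}$, and the stated rate follows.

(2) Put $\theta=V^{-1}c$, $\hat\theta=\widehat V^{-1}c$ and $Y=c^\top\Delta-\sigma Z$. Then $\E Y=c^\top m$.
Flipping $X_e$ changes $\sigma Z$ by $(1-2X_e)\nabla_e\theta$.
From $\widehat V(\hat\theta-\theta)=(V-\widehat V)\theta$ and \eqref{eq:energy} we get $|\hat\theta-\theta|_L^2\le C\sum_e(\nabla_e\Delta)^2(\nabla_e\theta)^2$. Hence, by Lemma \ref{lem:flip},
\[
\sum_e(Y^{[e]}-Y)^2\le CR^2\sigma^2+C\sum_e(\nabla_e\Delta)^2(\nabla_e\theta)^2 .
\]
By \eqref{eq:subg} and Lemma \ref{lem:bias}, $\|\nabla_e\Delta\|_q\le C(\sqrt{qR}+\kappa)$. Minkowski's inequality and Lemma \ref{lem:known}(2) now give
\begin{equation}\label{eq:rem}
\|c^\top\Delta-\sigma Z-c^\top m\|_q\le C\sigma\sqrt q\,(\sqrt{qR}+\kappa),\qquad q\ge2 .
\end{equation}
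The hypothesis on $c$ is used only to ensure that $c^\top m=o(\sigma)$. Taking $q=2$, we obtain $c^\top(\hb-\beta)/\sigma=Z+o_p(1)$.

We showed in the proof of Theorem \ref{thm:lower}(2) that the log-likelihood ratio of $a$ is $sZ-s^2/2+o_p(1)$ for every bounded sequence $s$.
By Le Cam's third lemma, $c^\top\{\hb-\beta(s)\}/\sigma$ converges in law to $N$ under $\beta(s)$ for every such sequence. This gives equality in \eqref{eq:LAM} for bounded losses.

(3) By \eqref{eq:rem} with $q=x^2$ and Markov's inequality, outside an event of probability $e^{-x^2}$ we have
\[
|c^\top\Delta-\sigma Z|\le C\sigma x(x\sqrt R+\kappa)+C\kappa\|c\|_1=o(x\sigma).
\]
Bernstein's inequality gives $\P(|Z|\ge y)\le2\exp\{-y^2/(2+y\sqrt R)\}$. Also, $\hb=\beta+\Delta$ outside an event of probability $e^{-1/(CR)}\le e^{-x^2}$. Therefore
\[
\P_\beta(|c^\top(\hb-\beta)|\ge x\sigma)\le\exp\{-(1-o(1))x^2/2\}.
\]
By \eqref{eq:grad}, replacing $\beta$ by $\beta(\pm x)$ changes each $\nabla_e\beta$ by $o(1)$, uniformly in $e$.
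Condition \eqref{eq:M} then holds with $M+1$, and all $u_e$ and $v_e$ change by factors $1+o(1)$.
By \eqref{eq:energy}, $\theta$ changes by $o(\sigma)$ in the norm $|\cdot|_L$, so $\sigma=(\theta^\top U\theta)^{1/2}$ changes by a factor $1+o(1)$.
The last display thus holds at $\beta(\pm x)$ as well, and it matches \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ER}}

Put $d=nTp_n$, and let $\mathcal G$ be the set of graphs with $t_{\max}\le2d$ and $\lambda\ge d/2$.
We regard the graph as a random subset of $T\binom{n+1}2$ potential comparisons, each present independently with probability $p_n$.
On the vectors with sum zero, the mean Laplacian is $(n+1)Tp_n$ times the identity.
By Lemma \ref{lem:known}(4) and the scalar Chernoff bound, $\P(\mathcal G)\to1$. On $\mathcal G$ we have $t_i\ge d/4$, $R\le C/d$ and $\kappa\le C\log n/d$.

\begin{lemma}\label{lem:ER}
Under the conditions of Theorem \ref{thm:ER}, with probability tending to one, the graph lies in $\mathcal G$ and $\max_{0\le i\le k}|\bar m_i|\le d^{-3/4}$.
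\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ER}]
We use the graphs given by Lemma \ref{lem:ER}. Part (1) follows from Theorems \ref{thm:info} and \ref{thm:upper}(1).

In part (2), the constants may also depend on $c$ and $T$.
The largest eigenvalue of $L$ is at most $2t_{\max}$, so $\sigma^2\ge1/(Cd)$. Hence $c^\top m=o(\sigma)$, and the proof of Theorem \ref{thm:upper}(2) applies.

It remains to compute $\sigma^2$. Put $c_0=-\sum_{i\ge1}c_i$, and define $\theta^*\in\R^n$ by $\theta_i^*=c_i/v_{ii}-c_0/v_{00}$. For $x\in\R^n$, let $\bar x$ be the mean of $x_0,\ldots,x_n$. Then
\[
x^\top(V\theta^*-c)=-\sum_{i=0}^k\frac{c_i}{v_{ii}}\sum_{j\ne i}t_{ij}F'(\beta_i-\beta_j)(x_j-\bar x).
\]
We have $v_{ii}\ge d/C$, $\sum_jt_{ij}^2\le2Td$ and $\sum_j(x_j-\bar x)^2\le|x|_L^2/\lambda$. So $|V\theta^*-c|_*\le C/d$, and \eqref{eq:energy} gives $|\theta^*-V^{-1}c|_L\le C/d=o(\sigma)$.
Finally, $\theta^{*\top}U\theta^*=\sum_{i=0}^kc_i^2u_{ii}/v_{ii}^2+O(d^{-2})$, which proves the formula.
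\end{proof}

\subsection{Proofs of Corollary \ref{cor:Th} and Theorem \ref{thm:cycle}}

\begin{proof}[Proof of Corollary \ref{cor:Th}]
The value $\rho(x)$ is the sum of the normal hazard rates at $x$ and $-x$, and the hazard rate is convex [\cite{Sa}].
So $\rho$ is even and convex, and $v_e/u_e\in[\rho(0),\rho(M)]$.
We follow the usual proof of the Kantorovich inequality. From $\{\rho(M)-v_e/u_e\}\{v_e/u_e-\rho(0)\}\ge0$ we get, for $h\ne0$,
\[
h^\top Ih\le\{\rho(0)+\rho(M)\}h^\top Vh-\rho(0)\rho(M)h^\top Uh\le\frac{(h^\top Vh)^2}{e_M\,h^\top Uh}\le\frac{h^\top Gh}{e_M}.
\]
Thus $e_MI\preceq G\preceq I$, which is the first claim.

Now take a single round robin in which $n_0$ subjects, including $0$ and $1$, have merit $0$, and the other $n_1$ have merit $M$. Let $n_0\phi(0)/\{n_1\phi(M)\}\to1$.
For any even weight function $g$, the vector $(-1,1,0,\ldots,0)$ is an eigenvector of the Laplacian with weights $g(\beta_i-\beta_j)$, with eigenvalue $\mu(g)=n_0g(0)+n_1g(M)$.
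The weight functions of $U$, $V$ and $I$ are $\phi/\rho$, $\phi$ and $\phi\rho$. Hence
\[
\frac{c^\top I^{-1}c}{\sigma^2}=\frac{\mu(\phi)^2}{\mu(\phi/\rho)\,\mu(\phi\rho)}\to e_M .
\]
The last claim follows from Theorem \ref{thm:lower} and from Theorem \ref{thm:ER} with $T=p_n=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
Orient the comparisons so that $e^+=e^-+1$ modulo $n+1$.
The circulation in the proof of Theorem \ref{thm:info} takes equal values on comparisons of the same pair, so here it is constant.
Identity \eqref{eq:split}, which needs no condition on $R$, therefore gives $J-G=\varepsilon(I-G)$ with
\[
\varepsilon=\frac{\Var\{\E(Y\mid a)\}}{r},\qquad Y=\sum_e\frac{\xi_e}{Tu_e},\qquad\Var(Y)=r .
\]
If $I=G$, that circulation vanishes for every $h$. Then $\sum_e(v_e/u_e)\nabla_eh=\sum_e\nabla_e\eta=0$ for every $h$, which forces $v_e/u_e$ to be constant.

If two outcomes have the same scores, then the number of wins of $i+1$ over $i$ differs between them by an integer that does not depend on $i$.
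Their values of $Y$ thus differ by a multiple of $r$. So $Y$ modulo $r$ is a function of $a$.

(1) We may assume $r\ge1$. Let $Y^*$ be the representative of $Y$ modulo $r$ in $(-r/2,r/2]$. Then $|Y-Y^*|\le2|Y|\,1\{|Y|\ge r/2\}$ and $\E Y^4\le3r^2+Cr$. Therefore
\[
(1-\varepsilon)r\le\E(Y-Y^*)^2\le16\,\E Y^4/r^2\le C .
\]

(2) The summands of $Y$ are $O(1/T)$, so $Y$ converges in law to $\sqrt{r_0}\,N$, with bounded second moment.
As $\sin(2\pi Y/r)$ is a function of $a$ bounded by one,
\[
\varepsilon r\ge[\E\{Y\sin(2\pi Y/r)\}]^2\to4\pi^2e^{-4\pi^2/r_0}.
\]

(3) Let $f=(a_1-\E a_1)^2$. The $2T$ comparisons of subject $1$ have $p_e=F(1)$, and $\E\xi_e^3=u_e(1-2p_e)$. Hence $\E(Yf)=2\{1-2F(1)\}\ne0$.
Since $\E f^2\le CT^2$ and $r\le C/T$, we get $\varepsilon\ge\{\E(Yf)\}^2/(r\,\E f^2)\ge1/(CT)$. Finally, $R\le C/T$.
\end{proof}

\section{Appendix B}

\subsection{Proof of Lemma \ref{lem:level}}

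Take $q=2+l/k$, so that $\pi^{-1/q}\le e^k$. By H\"older's inequality and Lemma \ref{lem:known}(1),
\[
\|f^{(k)}\|_2^2=\E(ff^{(k)})\le\pi^{1-1/q}\|f^{(k)}\|_q\le\pi\,(e^2q/\alpha)^{k/2}\|f^{(k)}\|_2 .
\]
The claim follows because $q\le2(1+l/k)$. \qed

\subsection{Proof of Lemma \ref{lem:flip}}

Put $D_e=\Delta^{[e]}-\Delta$. Then $\Psi(\Delta+D_e)-\Psi(\Delta)=(1-2X_e)b_e$.
By the mean value theorem and \eqref{eq:energy}, $|D_e|_L^2\le CR$. By Taylor's formula,
\[
\widehat VD_e=(1-2X_e)b_e+\sum_{g\in E}r_{eg}b_g,\qquad|r_{eg}|\le C(\nabla_gD_e)^2 .
\]
Multiplying by $\hat\theta^\top$, where $\hat\theta=\widehat V^{-1}c$, gives
\begin{equation}\label{eq:flip}
c^\top D_e=(1-2X_e)\nabla_e\hat\theta+\sum_gr_{eg}\nabla_g\hat\theta,\qquad|\hat\theta|_L\le C|c|_* .
\end{equation}
Put $\Gamma=\max_g\sum_e(\nabla_gD_e)^2$, which is finite.
The absolute row sums of the matrix $(r_{eg})$ are at most $CR$, and its absolute column sums are at most $C\Gamma$. Its spectral norm is therefore at most $C\sqrt{R\Gamma}$.
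Take $c=b_g$ in \eqref{eq:flip}, take the Euclidean norm over $e$, and maximize over $g$. This gives
\[
\sqrt\Gamma\le C\sqrt R\,(1+C\sqrt{R\Gamma}).
\]
For small $R$ it follows that $\Gamma\le CR$. The spectral norm of $(r_{eg})$ is then at most $CR$, and \eqref{eq:flip} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:bias}}

By \eqref{eq:subg}, $\Var(\nabla_e\Delta)\le CR$. Since $\tilde F'$ is Lipschitz,
\[
\E\,\tilde F(\nabla_e\beta+\nabla_e\Delta)=\tilde F(\nabla_e\beta+\nabla_em)-r_e=p_e+w_e\nabla_em-r_e,
\]
with $|r_e|\le CR$ and $1/C\le w_e\le C$. As $\E\Psi(\Delta)=0$, we get
\[
\sum_ew_e(\nabla_em)b_e=\sum_er_eb_e .
\]
By \eqref{eq:energy}, $\lambda\sum_j\bar m_j^2\le|m|_L^2\le CR^2|E|$. This is the second bound.

Let $\mathcal L$ be the $(n+1)\times(n+1)$ Laplacian with weights $w_e$.
Adding the redundant equation for subject $0$, we can write the last display as $\mathcal L\bar m=\nu$, where $\sum_i\nu_i=0$ and $|\nu_i|\le CRt_i$.
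Row $i$ gives $|\bar m_i|\le CR+Ct_i^{-1}\sum_jt_{ij}|\bar m_j|$, and the Cauchy--Schwarz inequality yields the third bound.

Finally, $\bar m=\int_0^\infty e^{-\tau\mathcal L}\nu\,d\tau$. The matrix $e^{-\tau\mathcal L}$ is stochastic, and on vectors with sum zero it has spectral norm at most $e^{-\tau\lambda/C}$. Hence
\[
\|\bar m\|_\infty\le\|\nu\|_\infty\int_0^\infty\min\{1,\sqrt{n+1}\,e^{-\tau\lambda/C}\}\,d\tau\le\frac{CRt_{\max}\log(n+1)}{\lambda}.
\]
The first bound follows from $R\le C/\lambda$. \qed

\subsection{Proof of Lemma \ref{lem:ER}}

If $p_n>1/2$, the claim follows from $\|\bar m\|_\infty\le C\kappa\le C\log n/n$. Let $p_n\le1/2$.
We delete one comparison at a time, in the spirit of the leave-one-out method of \cite{CFMW}.
Let $\mathcal G'$ be the set of graphs with $t_{\max}\le2d$ and $\lambda\ge d/4$. We identify a graph with its set $E$ of comparisons.
Put $\varphi_j(E)=\bar m_j(E)^2$ for $E\in\mathcal G'$, and $\varphi_j(E)=0$ otherwise. By Lemma \ref{lem:bias}, $\sum_j\varphi_j(E)\le Cn/d^2$.

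Let $E\in\mathcal G$ and $g\in E$. Removing $g$ lowers $\lambda$ by at most $2$, so $E^-=E\setminus\{g\}$ lies in $\mathcal G'$ for large $n$.
Use the same outcomes on both graphs, and mark the quantities belonging to $E^-$ with a minus sign. Then
\[
\Psi^-(\Delta)-\Psi^-(\Delta^-)=\{X_g-\tilde F(\nabla_g\beta+\nabla_g\Delta)\}b_g .
\]
By the mean value theorem and \eqref{eq:energy} on $E^-$, we have $|\Delta-\Delta^-|_{L^-}\le Cd^{-1/2}(1+|\nabla_g\Delta|)$.
By \eqref{eq:subg} and Lemma \ref{lem:bias}, $\E|\nabla_g\Delta|\le C$.
Averaging over the outcomes and using the spectral gap of $E^-$, we get $\sum_j(\bar m_j-\bar m_j^-)^2\le C/d^2$. In particular,
\[
\bar m_j(E)^2\le2\varphi_j(E\setminus\{g\})+C/d^2 .
\]

Now average over the graph. For each potential comparison $g$, independence gives
\[
\E\big[1\{g\in E\}\varphi_j(E\setminus\{g\})\big]=\frac{p_n}{1-p_n}\E\big[1\{g\notin E\}\varphi_j(E)\big]\le2p_n\,\E\varphi_j(E).
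\]
Fix $i$. Summing over the $T$ potential comparisons between $i$ and $j$, and then over $j$, we obtain
\[
\E\Big[1\{E\in\mathcal G\}\sum_jt_{ij}\bar m_j^2\Big]\le4Tp_n\,\E\sum_j\varphi_j(E)+\frac Cd\le\frac Cd .
\]
The third bound of Lemma \ref{lem:bias} and $t_i\ge d/4$ now give $\E[1\{E\in\mathcal G\}\bar m_i^2]\le C/d^2$.
Markov's inequality and a union bound over $0\le i\le k$ finish the proof. \qed

\end{document}
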